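# Strongly monotone Lipschitz vector fields on Hadamard manifolds: obstructions in every dimension and a characterization for surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization methods for hierarchical variational inequality problems on a Hadamard manifold assume an upper level vector field that is strongly monotone and Lipschitz continuous on the whole manifold. This article determines the Hadamard surfaces on which such a field exists. Let $K$ be the curvature and $r$ the distance from a point $p$. A field exists if and only if the integral of $r|K|$ over a domain is at most a constant $\mathcal I$ times the length of its boundary. For the least such constant, the best condition number of a field vanishing at $p$ lies between $\mathcal I-\pi/2$ and an absolute multiple of $\max\{1,\mathcal I\}^2$, and both orders are attained. In every dimension, we prove that such a field forces polynomial volume growth with a sharp exponent and an analogous inequality for the Ricci curvature. If the isometry group is cocompact, it forces flatness.

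**Mathematics Subject Classification** 47H05 · 49J40 · 53C20 · 53C21

## 1 Introduction

Variational inequalities and monotone inclusions on a Hadamard manifold $\mathbb M$ were introduced by Németh [12] and by Li, López and Martín-Márquez [10]. Let $A$ and $B$ be monotone vector fields with $\mathbb S=(A+B)^{-1}(\mathbf 0)\neq\emptyset$. The hierarchical variational inequality problem (in short, HVIP) for a vector field $F$ is the following:

$$\text{Find }\bar x\in\mathbb S\text{ such that }\langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge0,\quad\forall x\in\mathbb S.\tag{1}$$

Following the Hilbert space work of Hieu et al. [8], Ansari, Babu and Uddin [2] approached (1) through the regularized inclusion $\mathbf 0\in A(x)+B(x)+\alpha F(x)$. Their convergence theorems require the hypothesis

**(H)** $F$ is $\sigma$-strongly monotone and $L$-Lipschitz continuous on all of $\mathbb M$, for some $\sigma,L>0$.

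Strongly monotone Lipschitz fields are also used in [1]. For a gradient field, (H) is the familiar assumption of smoothness and strong geodesic convexity [16]. The ratio $L/\sigma$ is called the condition number.

In a Hilbert space, $F(x)=x-p$ satisfies (H). Its counterpart $-\exp_x^{-1}p$ on a Hadamard manifold is strongly monotone, but it need not be Lipschitz continuous. The manifold in the example of [2] is isometric to a Euclidean space. This leads to the question studied here:

*Which Hadamard manifolds carry a vector field satisfying* (H), *and how small can its condition number be?*

Kristály et al. [9] showed that several other hypotheses used on Hadamard manifolds hold only in the flat case. For (H), Hamilton and Moitra [6] excluded gradient fields on the hyperbolic plane. Criscitiello and Boumal [3, Proposition 28] extended this to curvature bounded above by a negative constant, and to positive definite matrices: on a ball, the condition number grows at least linearly with the radius. See also [4]. In the other direction, if the curvature is at least $-k^2$, then $-\exp_x^{-1}p$ has condition number at most $kR\coth kR$ on the ball of radius $R$ about $p$. These results use uniform pointwise bounds. They do not decide the question when the curvature tends to zero or is unevenly distributed.

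We answer the question for surfaces, without any additional assumption on the curvature $K$. Put $r=d(p,\cdot)$. Theorem 4.8 shows that a field satisfying (H) exists if and only if there is a finite $\mathcal I$ such that

$$\int_E r|K|\,dA\le\mathcal I\cdot\operatorname{length}(\partial E)\quad\text{for all Jordan domains }E.\tag{2}$$

It is also equivalent to the existence of a Lipschitz field of linear growth, with no monotonicity at all. Theorem 4.6 is quantitative and holds on geodesic discs as well. If $\mathcal I$ is the least constant in (2), then the best condition number $\kappa$ of a field vanishing at $p$ satisfies

$$\mathcal I-\frac\pi2\le\kappa\le5\cdot10^5\max\{1,\mathcal I\}^2.$$

Neither the linear nor the quadratic order can be improved. The main work is the construction of the field, since (2) can hold while $-\exp_x^{-1}p$ is not Lipschitz continuous. We rotate this radial field by a small angle, obtained from a shortest path problem with a one-sided cost.

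In every dimension $n\ge2$, we prove three obstructions:

- Volume grows polynomially, with the sharp exponent $1+(n-1)L/\sigma$.
- An analogue of (2) holds for the Ricci curvature in the direction of $F$.
- If the isometry group is cocompact, then $\mathbb M$ is flat.

In particular, Theorems 4.3 and 4.6 of [2] have no instance on any nonflat homogeneous Hadamard manifold. For $n\ge3$, we obtain a characterization only under a comparability assumption on the curvature (Corollary 3.4), and the general case remains open. The fields that we construct need not be gradients.

Section 2 collects the preliminaries. Section 3 contains the obstructions in arbitrary dimension. In Sect. 4, we regularize the radial field and prove the results for surfaces. Section 5 gives examples, including those which establish sharpness.

## 2 Tools from manifolds and preliminary results

Throughout, $\mathbb M$ is a smooth Hadamard manifold of finite dimension $n\ge2$. We denote by $P_{x,y}:T_y\mathbb M\to T_x\mathbb M$ the parallel transport along the geodesic, and by $\mathcal L(c)$ the length of a curve $c$. The open ball is $\mathbb B(x,s)$, with $\mathbb B(x,\infty)=\mathbb M$. We refer to [13] for standard Riemannian geometry.

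Fix $p\in\mathbb M$ and put $r=d(p,\cdot)$. The radial field $-\exp_x^{-1}p=r\nabla r$ is $1$-strongly monotone, and $\Delta r\ge(n-1)/r$. Integration by parts therefore gives

$$(n-1)\int\frac\varphi r\le\int\|\nabla\varphi\|\tag{3}$$

for every nonnegative Lipschitz function $\varphi$ with compact support. If $n=2$, the Gauss–Bonnet theorem gives

$$2\pi s\le\mathcal L(\partial\mathbb B(x,s))\le\Big(2\pi+\int_{\mathbb B(x,s)}|K|\,dA\Big)s.\tag{4}$$

**Definition 2.1** [2, 10] A vector field $F$ on a geodesic convex set is said to be

- (a) $\sigma$-strongly monotone, where $\sigma>0$, if $\langle P_{x,y}F(y)-F(x),\exp_x^{-1}y\rangle\ge\sigma d^2(x,y)$ for all $x,y$;
- (b) $L$-Lipschitz continuous if $\|P_{x,y}F(y)-F(x)\|\le L\,d(x,y)$ for all $x,y$.

A field satisfying (H) points outward on large spheres, so it has a zero. This zero is unique. If it is $p$, then

$$\|F\|\ge\langle F,\nabla r\rangle\ge\sigma r.\tag{5}$$

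**Definition 2.2** For $0<R\le\infty$, let $\kappa(p,R)$ be the infimum of $L/\sigma$ over all $\sigma$-strongly monotone and $L$-Lipschitz fields on $\mathbb B(p,R)$ that vanish at $p$. It is $\infty$ if there are none. Put $\kappa(\mathbb M)=\inf_p\kappa(p,\infty)$.

**Lemma 2.3** *Let $F$ be a continuous vector field on $\mathbb B(p,R)$.*

- (a) *If $F$ is $L$-Lipschitz, then its covariant derivative along any piecewise smooth curve $c$ exists almost everywhere, and $\|D_tF\|\le L\|\dot c\|$. If $F$ is also $\sigma$-strongly monotone, then $\langle D_tF,\dot c\rangle\ge\sigma\|\dot c\|^2$ almost everywhere.*
- (b) *Suppose that $F$ is locally Lipschitz away from $p$ and that, at almost every point, $\|\nabla_wF\|\le L\|w\|$ and $\langle\nabla_wF,w\rangle\ge\sigma\|w\|^2$ for all $w$. Then $F$ is $L$-Lipschitz and $\sigma$-strongly monotone.*

*Proof* (a) The parallel transports from $c(t+s)$ to $c(t)$ along $c$ and along the geodesic differ by $o(s)$. Apply Definition 2.1 and let $s\to0$.

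(b) Fix $x\ne p$. By Fubini's theorem in polar coordinates about $x$, almost every geodesic from $x$ avoids $p$ and satisfies the two bounds at almost all of its points. Integration gives the inequalities of Definition 2.1 for a dense set of points $y$. By continuity they hold for all $x$ and $y$. $\square$

*Remark 2.4* Both properties in Definition 2.1 are preserved, with the same constants, when $F$ is averaged over a compact group of isometries. They are also preserved when $F$ is restricted to a complete totally geodesic submanifold and projected onto its tangent spaces.

## 3 Obstructions in arbitrary dimension

**Theorem 3.1** *Let $F$ satisfy* (H), *let $p$ be its zero, and let $S(s)$ be the area of $\partial\mathbb B(p,s)$. Then $s^{-(n-1)L/\sigma}S(s)$ is nonincreasing. In particular,*

$$\operatorname{vol}\mathbb B(p,s)=O\big(s^{1+(n-1)L/\sigma}\big)\quad\text{as }s\to\infty.$$

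*Proof* Let $\Sigma=\partial\mathbb B(p,s)$, let $F^\top$ be the component of $F$ tangent to $\Sigma$, and let $v_1,\dots,v_{n-1}$ be an orthonormal basis of $T_x\Sigma$. Almost everywhere on $\Sigma$,

$$\operatorname{div}_\Sigma F^\top+\langle F,\nabla r\rangle\Delta r=\sum_i\langle\nabla_{v_i}F,v_i\rangle\le(n-1)L.$$

Integrate over $\Sigma$. Since $\Delta r\ge0$ and $S'(s)=\int_\Sigma\Delta r$, inequality (5) gives $\sigma sS'(s)\le(n-1)LS(s)$. $\square$

Example 5.1 shows that the exponent is sharp. Volume growth does not detect concentrations of curvature, but the next result does. It rests on Bochner's classical formula.

**Theorem 3.2** *Let $F$ satisfy* (H), *let $p$ be its zero, and put $e=F/\|F\|$ and $\kappa=L/\sigma$. For every bounded domain $E$ with smooth boundary,*

$$\int_E r\,|\operatorname{Ric}(e,e)|\le\big(5\kappa^2+(n+1)\kappa\big)\operatorname{area}(\partial E).$$

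*Proof* For smooth fields,

$$\operatorname{div}\big(\nabla_FF-(\operatorname{div}F)F\big)=\operatorname{Ric}(F,F)+\operatorname{tr}\big((\nabla F)^2\big)-(\operatorname{div}F)^2.$$

By approximation in $W^{1,2}_{\rm loc}$, this holds distributionally for Lipschitz fields. Since $\operatorname{Ric}\le0$, every nonnegative Lipschitz function $\zeta$ with compact support satisfies

$$\int\zeta\,|\operatorname{Ric}(F,F)|\le nL^2\int\zeta+(n+1)L\int\|F\|\,\|\nabla\zeta\|.$$

Take $\zeta=\varphi/\|F\|$, where $\varphi\ge0$ is Lipschitz with compact support in $\mathbb M\setminus\{p\}$. Then $\|F\|\|\nabla\zeta\|\le\|\nabla\varphi\|+L\zeta$. By (5),

$$\sigma\int\varphi\,r\,|\operatorname{Ric}(e,e)|\le\frac{(2n+1)L^2}\sigma\int\frac\varphi r+(n+1)L\int\|\nabla\varphi\|.$$

Apply (3), note that $(2n+1)/(n-1)\le5$, and let $\varphi$ approximate the indicator function of $E$. Cutting off near $p$ costs nothing in the limit, since $n\ge2$. $\square$

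**Theorem 3.3** *Suppose that the isometry group of $\mathbb M$ acts cocompactly. Then a field satisfying* (H) *exists if and only if $\mathbb M$ is Euclidean.*

*Proof* Only necessity needs proof. By de Rham's theorem, $\mathbb M=\mathbb R^k\times\mathbb M'$, where $\mathbb M'$ has no nonzero parallel field. Isometries preserve this splitting, so the isometry group of $\mathbb M'$ acts cocompactly. By Remark 2.4, $\mathbb M'$ carries a field $F$ satisfying (H).

Suppose that $\mathbb M'$ is not a point. Choose $x_j\to\infty$ and isometries $\tau_j$ such that $\tau_jx_j$ converges. By (5), $\|F(x_j)\|\to\infty$. The fields $(\tau_j)_*F/\|F(x_j)\|$ have norm one at $\tau_jx_j$, and their Lipschitz constants tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges to a nonzero parallel field. This is a contradiction. $\square$

**Corollary 3.4** *Suppose that there are $o\in\mathbb M$ and $C\ge2$ such that, whenever $d(x,o)\ge C$, the ball $D_x=\mathbb B(x,d(x,o)/C)$ satisfies*

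$$\sup_{D_x}|\sec|\le C\inf\{|\operatorname{Ric}(v,v)|:v\in TD_x,\ \|v\|=1\}.$$

*Then a field satisfying* (H) *exists if and only if $d^2(\cdot,o)\,|\sec|$ is bounded.*

*Proof* Suppose that a field exists. Let $\rho=d(x,o)$ be large, and put $k^2=\sup_{D_x}|\sec|$. We may assume $k>0$. Put $s=\min\{1/k,\rho/C\}$. By Hessian comparison, the Laplacian of $d^2(x,\cdot)/2$ is at most $2n$ on $\mathbb B(x,s)$. Hence

$$\operatorname{area}\partial\mathbb B(x,s)\le\frac{2n}s\operatorname{vol}\mathbb B(x,s).$$

Theorem 3.2 now gives $\rho k^2\le C'/s$, with $C'$ independent of $x$. For either value of $s$, this bounds $\rho k$.

Conversely, take $p=o$ and suppose that $|\sec|\le C''/r^2$. Riccati comparison gives $\operatorname{Hess}r\le a/r$, where $a\ge1$ and $a^2-a=C''$. Thus $r\nabla r$ satisfies (H). $\square$

## 4 Regularized radial fields and the characterization for surfaces

In this section $n=2$. In polar coordinates about $p$, the metric is $dr^2+J^2d\theta^2$, where

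$$J_{rr}=|K|J,\qquad J(0,\theta)=0,\qquad J_r(0,\theta)=1.$$

Thus $J$ is increasing and convex in $r$, and $rJ_r\ge J$. Put $e_1=\partial_r$ and $e_2=J^{-1}\partial_\theta$, and write $w=w_1e_1+w_2e_2$. Define the forms

$$\Omega=J_r\,d\theta,\qquad\Theta=(rJ_r-J)\,d\theta.$$

Then $\Theta$ is a nonnegative multiple of $d\theta$, and

$$\nabla_we_1=\Omega(w)e_2,\quad\nabla_we_2=-\Omega(w)e_1,\quad d\Omega=|K|\,dA,\quad d\Theta=r|K|\,dA.\tag{6}$$

For an angle function $\phi$, put $e=\cos\phi\,e_1+\sin\phi\,e_2$ and $e^\perp=-\sin\phi\,e_1+\cos\phi\,e_2$. By (6),

$$\nabla_we=(\Omega+d\phi)(w)\,e^\perp.\tag{7}$$

In particular, if $F=\|F\|e$ is $L$-Lipschitz and does not vanish along a curve $c$, Lemma 2.3 (a) gives

$$\|F\|\,|\Omega(\dot c)+\dot\phi|\le L\|\dot c\|\quad\text{almost everywhere.}\tag{8}$$

**Definition 4.1** For $0<R\le\infty$, let

$$\mathcal I(p,R)=\sup_E\frac1{\mathcal L(\partial E)}\int_Er|K|\,dA,$$

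where $E$ ranges over the Jordan domains with piecewise smooth boundary in $\mathbb B(p,R)\setminus\{p\}$.

Up to the end of the proof of Theorem 4.5, we fix $R$ and assume that

$$I:=\max\{1,\mathcal I(p,R)\}<\infty.$$

All curves are piecewise smooth and lie in $\mathbb B(p,R)\setminus\{p\}$. Along a curve, $\theta$ is lifted continuously to $\mathbb R$.

**Lemma 4.2** *Every closed curve $c$ satisfies $\big|\int_c\Theta\big|\le I\mathcal L(c)$.*

*Proof* For a simple curve, this follows from (6) and Stokes' theorem. There is no contribution from $p$, because $\Theta$ is bounded near $p$. A closed polygon in general position splits into finitely many simple closed curves. The general case follows by approximation. $\square$

Given $\theta_0\in\mathbb R$, define for $\theta\ge\theta_0$

$$u(r,\theta)=\int_{\theta_0}^\theta J(r,\tau)\,d\tau,\qquad T(r,\theta)=ru_r(r,\theta)-u(r,\theta).$$

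Here $u$ is the length of the circular arc from $(r,\theta_0)$ to $(r,\theta)$, and $T$ is the integral of $\Theta$ over this arc.

**Lemma 4.3** *Let $0<\epsilon<1$. If $u(r,\theta)\le\epsilon^2r/I$, then $T(r,\theta)\le5\epsilon r$ and $0\le u_r(r,\theta)\le6\epsilon$.*

*Proof* We suppress $\theta$ and put $s=\epsilon r/I<r$. Since $u$ is nonnegative, increasing and convex in $r$,

$$T(r-s)\le r\,u_r(r-s)\le\frac{r\,u(r)}s\le\epsilon r.$$

The boundary of the coordinate rectangle $[r-s,r]\times[\theta_0,\theta]$ is a closed curve of length at most $2s+2u(r)$. By Lemma 4.2,

$$T(r)\le T(r-s)+2I\big(s+u(r)\big)\le5\epsilon r.$$

Finally, $u_r=(T+u)/r\le6\epsilon$. $\square$

Now fix $0<\epsilon\le1/12$ and put

$$\Lambda=\frac{26I}\epsilon,\qquad N(w)=\max\{0,\ w_2+12\epsilon|w_1|\},\qquad N(c)=\int N(\dot c)\,dt.$$

The cost $N$ vanishes on almost a half-plane of directions, so it does not control length. The key step is that it nevertheless controls the integral of $\Theta$, even along open curves.

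**Lemma 4.4** *Every curve $c$ ending at a point $x$ satisfies*

$$\int_c\Theta\le\Lambda N(c)+5\epsilon\,r(x).\tag{9}$$

*Proof* **Step 1: arcs of small cost.** Consider an arc $\gamma$ starting at $(r_0,\theta_0)$ such that $\theta\ge\theta_0$ along $\gamma$ and

$$N(\gamma)\le N_0:=\frac{\epsilon^2r_0}{4I}.$$

At any point where $u\le\epsilon^2r/I$, Lemma 4.3 and the identity $du(w)=w_2+u_rw_1$ give

$$du(w)+3\epsilon\|w\|\le w_2+3\epsilon|w_2|+9\epsilon|w_1|\le2N(w).\tag{10}$$

The last inequality is clear for $w_2\ge0$. For $w_2<0$, the middle expression is at most $\frac34(w_2+12\epsilon|w_1|)$.

Initially $u=0$. Let $\gamma'$ be an initial subarc on which $u\le\epsilon^2r/I$. Integrating (10), we obtain

$$u(\text{end of }\gamma')+3\epsilon\mathcal L(\gamma')\le2N(\gamma')\le\frac{\epsilon^2r_0}{2I}.\tag{11}$$

Hence $\mathcal L(\gamma')\le r_0/72$. At the end of $\gamma'$ we therefore have $|r-r_0|\le r_0/72$ and the strict inequality $u<\epsilon^2r/I$. By continuity, (11) holds for all initial subarcs, including $\gamma$ itself.

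Let $(r_1,\theta_1)$ be the endpoint of $\gamma$. Close $\gamma$ by the circular arc to $(r_1,\theta_0)$, followed by a radial segment. By (11), the closed curve has length at most

$$2\mathcal L(\gamma)+u(r_1,\theta_1)\le\frac4{3\epsilon}N(\gamma).$$

Lemmas 4.2 and 4.3 give

$$\int_\gamma\Theta\le\frac{4I}{3\epsilon}N(\gamma)+T(r_1,\theta_1),\qquad T(r_1,\theta_1)\le5\epsilon r_1.\tag{12}$$

If $\theta_1=\theta_0$, then $T(r_1,\theta_1)=0$. If $N(\gamma)=N_0$, then $T(r_1,\theta_1)\le6\epsilon r_0=24IN(\gamma)/\epsilon$. Consequently,

$$\int_\gamma\Theta\le\Lambda N(\gamma)\quad\text{if }\theta_1=\theta_0\text{ or }N(\gamma)=N_0.\tag{13}$$

**Step 2: subdivision.** By approximation, we may assume that $c$ is piecewise linear in $(r,\theta)$. We divide it successively into arcs. Let $(r_0,\theta_0)$ be the current point.

- If $\theta$ is nonincreasing just after this point, take the maximal arc on which it stays nonincreasing. The integral of $\Theta$ over this arc is nonpositive.
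- Otherwise, follow $c$ until $\theta$ first returns to $\theta_0$, or the cost reaches $\epsilon^2r_0/(4I)$, or $c$ ends, whichever happens first.

There are finitely many arcs. Indeed, an arc of the first kind ends at a vertex, and a returning arc contains a vertex in its interior. The cost thresholds are bounded below because $c$ avoids $p$.

By (13), every arc $\gamma$ except possibly the last satisfies $\int_\gamma\Theta\le\Lambda N(\gamma)$. By (12), the last satisfies this inequality with the additional term $5\epsilon r(x)$. Summation gives (9). $\square$

We now turn (9) into a vector field. Obtaining a planar flow from a shortest path potential is a classical device [7]. See [15] for continuous maximal flows, [14] for bounded primitives of forms, and [5] for the corresponding formula for Hamilton–Jacobi subsolutions. Here the one-sided cost confines the flow to a narrow cone, which yields monotonicity.

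**Theorem 4.5** *Let $\mathbb M$ be a Hadamard surface with $I=\max\{1,\mathcal I(p,R)\}<\infty$. For every $0<\epsilon\le1/(4000I)$, there is a $\frac12$-strongly monotone and $(52I/\epsilon)$-Lipschitz vector field $F_\epsilon$ on $\mathbb B(p,R)$ such that*

$$\|F_\epsilon(x)\|=d(x,p),\qquad\|F_\epsilon(x)+\exp_x^{-1}p\|\le5\epsilon\,d(x,p).\tag{14}$$

*Proof* For $x\ne p$, define

$$\chi(x)=\inf\Big\{\Lambda N(c)-\int_c\Theta:\ c\text{ is a curve ending at }x\Big\}.$$

The constant curve and Lemma 4.4 give $-5\epsilon r\le\chi\le0$. By concatenation, every curve $c$ from $x$ to $y$ satisfies

$$\chi(y)-\chi(x)\le\Lambda N(c)-\int_c\Theta.$$

Hence $\chi$ is locally Lipschitz away from $p$. At each point of differentiability,

$$(d\chi+\Theta)(w)\le\Lambda N(w)\quad\text{for all }w.$$

Write $(d\chi+\Theta)(w)=\xi w_1+\eta w_2$. Taking $w=\pm e_2$ and $w=\pm e_1-12\epsilon e_2$, we obtain

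$$0\le\eta\le\Lambda,\qquad|\xi|\le12\epsilon\eta.\tag{15}$$

Put $\phi=\chi/r$, so that $|\phi|\le5\epsilon$. Define $F_\epsilon=re$, with $e$ as in (7), and $F_\epsilon(p)=\mathbf 0$. Then $F_\epsilon$ is continuous and satisfies (14). Since

$$r(\Omega+d\phi)=J\,d\theta+\Theta+d\chi-\phi\,dr,$$

formula (7) gives, almost everywhere,

$$\nabla_wF_\epsilon=\big(w_1e+w_2e^\perp\big)+\big((\xi-\phi)w_1+\eta w_2\big)e^\perp.\tag{16}$$

The first term is the vector $w$ rotated by the angle $\phi$.

Let $\|w\|=1$. By (15) and (16),

$$\|\nabla_wF_\epsilon\|\le1+5\epsilon+\sqrt2\,\Lambda\le2\Lambda=\frac{52I}\epsilon.$$

Put $z=\langle w,e^\perp\rangle$. Then $|w_2-z|\le|\phi|\le5\epsilon$, and

$$\begin{aligned}\langle\nabla_wF_\epsilon,w\rangle&=\cos\phi-\phi w_1z+\eta z^2+\big(\xi w_1+\eta(w_2-z)\big)z\\&\ge1-10\epsilon+\eta\big(z^2-17\epsilon|z|\big)\\&\ge1-10\epsilon-\tfrac{289}4\Lambda\epsilon^2\\&\ge1-1889\,I\epsilon\ \ge\ \tfrac12.\end{aligned}$$

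Lemma 2.3 (b) completes the proof. $\square$

**Theorem 4.6** *For every Hadamard surface $\mathbb M$, every $p\in\mathbb M$ and every $0<R\le\infty$,*

$$\mathcal I(p,R)-\frac\pi2\le\kappa(p,R)\le5\cdot10^5\max\{1,\mathcal I(p,R)\}^2.$$

*Proof* The upper bound follows from Theorem 4.5 with $\epsilon=1/(4000I)$.

For the lower bound, let $F$ be admissible in Definition 2.2. By (5), its angle $\phi$ with $e_1$ is a single-valued function away from $p$, and $|\phi|<\pi/2$. Let $E$ be as in Definition 4.1. Stokes' theorem gives

$$\int_{\partial E}J\,d\theta=\int_EJ_r\,dr\,d\theta\ge0.$$

Hence, by (6), (8) and (5),

$$\int_Er|K|\,dA=\int_{\partial E}\Theta\le\int_{\partial E}r\Omega=\int_{\partial E}r(\Omega+d\phi)+\int_{\partial E}\phi\,dr\le\Big(\frac L\sigma+\frac\pi2\Big)\mathcal L(\partial E).\qquad\square$$

*Remark 4.7* Let $R=\infty$, and let $\mathbb S$ be closed and geodesic convex. The point $x_0$ of $\mathbb S$ nearest to $p$ solves HVIP (1) for the radial field. If $x_\epsilon$ solves (1) for $F_\epsilon$, the two variational inequalities and strong monotonicity give

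$$\tfrac12d^2(x_\epsilon,x_0)\le\|F_\epsilon(x_0)+\exp_{x_0}^{-1}p\|\,d(x_\epsilon,x_0).$$

By (14), $d(x_\epsilon,x_0)\le10\epsilon\,d(p,\mathbb S)$. Thus fields satisfying (H) select the nearest solution to any prescribed relative accuracy, uniformly in $\mathbb S$.

We can now state the characterization. The passage from discs to arbitrary domains in its proof is in the spirit of Meyers and Ziemer [11].

**Theorem 4.8** *Let $\mathbb M$ be a Hadamard surface, $p\in\mathbb M$ and $r=d(p,\cdot)$. The following assertions are equivalent:*

- (a) *There is a vector field satisfying* (H).
- (b) *There are a Lipschitz vector field $F$ on $\mathbb M$ and $c>0$ such that $\|F\|\ge cr$ outside a compact set.*
- (c) *There is $C\ge2$ such that*
$$\int_{\mathbb B(x,s)}|K|\,dA\le\frac{Cs}{r(x)}\quad\text{whenever }0<s\le\frac{r(x)}C.$$
- (d) *$\mathcal I(p,\infty)<\infty$.*
- (e) *There is a vector field satisfying* (H) *and vanishing at $p$.*

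*Proof* Theorem 4.5 gives (d) ⇒ (e), and (e) ⇒ (a) is trivial. Inequality (5), applied at the zero of the field, gives (a) ⇒ (b).

(b) ⇒ (c). Suppose that $F$ is $L$-Lipschitz and $\|F\|\ge cr$ for $r\ge R_0$. Let $D=\mathbb B(x,s)$, where $r(x)\ge2R_0$ and $s\le r(x)/2$. Then $\|F\|\ge cr(x)/2$ on $\overline D$, so the angle $\phi$ is single-valued there. Put $\mu=\int_D|K|\,dA$. By (6), (8) and (4),

$$\mu=\int_{\partial D}(\Omega+d\phi)\le\frac{2L}{c\,r(x)}(2\pi+\mu)s.$$

If also $s\le cr(x)/(4L)$, it follows that $\mu\le8\pi Ls/(cr(x))$. For $r(x)\le2R_0$ and $s\le r(x)/2$, smoothness of the metric gives $\mu=O(s^2)=O(s/r(x))$. Thus (c) holds for large $C$.

(c) ⇒ (d). Put $\lambda=1/(8C)$. Choose a maximal family of points $x_i\ne p$ such that

$$d(x_i,x_j)\ge\tfrac\lambda2\max\{r_i,r_j\}\quad(i\ne j),\qquad r_i=r(x_i).$$

The discs $\mathbb B(x_i,\lambda r_i)$ cover $\mathbb M\setminus\{p\}$, and the discs $\mathbb B(x_i,\lambda r_i/4)$ are disjoint.

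The discs $D_i=\mathbb B(x_i,2\lambda r_i)$ have bounded overlap. Indeed, if $x\in D_i$, then $r(x)/2\le r_i\le2r(x)$. Hence $\mathbb B(x_i,\lambda r_i/4)$ has area at least $\pi(\lambda r(x)/8)^2$ and lies in $\mathbb B(x,5\lambda r(x))$. By (c) and (4), the latter disc has area at most $(\pi+\frac12)(5\lambda r(x))^2$.

Let $G$ be a Jordan domain with smooth boundary in $D_i$, and let $y\in\partial G$. Then $G$ lies in the closed disc about $y$ of radius

$$s=\min\{\mathcal L(\partial G),4\lambda r_i\}\le r(y)/C.$$

On this disc $r\le2r(y)$, so (c) gives $\int_Gr|K|\,dA\le2C\mathcal L(\partial G)$. By Sard's theorem and the coarea formula,

$$\int\varphi\,r|K|\,dA\le2C\int\|\nabla\varphi\|\,dA\tag{17}$$

for all smooth $\varphi\ge0$ with compact support in $D_i$.

Choose smooth cutoffs $0\le\beta_i\le1$ with compact support in $D_i$, equal to one on $\mathbb B(x_i,\lambda r_i)$, and with $\|\nabla\beta_i\|\le2/(\lambda r_i)$. Let $\varphi\ge0$ be any smooth function with compact support. Apply (17) to $\beta_i\varphi$ and sum over $i$. Bounded overlap and (3) give

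$$\int\varphi\,r|K|\,dA\le C'\int\Big(\|\nabla\varphi\|+\frac\varphi r\Big)dA\le2C'\int\|\nabla\varphi\|\,dA.$$

Approximating indicator functions, we obtain (d). $\square$

*Remark 4.9* (a) By Remark 2.4, a Riemannian product carries a field satisfying (H) exactly when each factor does. Theorem 4.8 therefore also settles all products of Hadamard surfaces and Euclidean spaces.

(b) The implication (b) ⇒ (a) of Theorem 4.8 fails in dimension three. On $\mathbb R\times\mathbb H^2$, let $V$ be the parallel unit field of the first factor. Then $rV$ is $1$-Lipschitz and has norm $r$, but Theorem 3.3 excludes (H).

(c) We do not know whether the conditions of Theorem 4.8 imply the existence of a gradient field satisfying (H).

## 5 Examples and sharpness

*Example 5.1* (The linear order and the growth exponent) Let $\mathbb M$ be rotationally symmetric about $p$, with metric $dr^2+J(r)^2g_{S^{n-1}}$. The covariant derivative of $r\nabla r$ has eigenvalues $1$ and $rJ'/J\ge1$. Any field satisfying (H) can be averaged over the rotations, after which it vanishes at $p$. Theorem 3.1 therefore gives

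$$\kappa(\mathbb M)=\kappa(p,\infty)=\sup_r\frac{rJ'(r)}{J(r)}.$$

If $n=2$, then $\|\Theta\|=rJ'/J-1$. Stokes' theorem bounds $\mathcal I(p,\infty)$ by $\sup\|\Theta\|$, and the discs about $p$ show that equality holds. Hence

$$\kappa(p,\infty)=1+\mathcal I(p,\infty).$$

For $a\ge1$, the function $J(r)=r(1+r^2)^{(a-1)/2}$ is convex and defines a Hadamard manifold with $\kappa(\mathbb M)=a$. Its volume growth has exponent $1+(n-1)a$. So the exponent in Theorem 3.1 and the linear order in Theorem 4.6 are attained.

For the remaining examples, fix a smooth even convex function $\psi$ with $\psi(0)=0$, $\psi''(0)>0$ and $\psi'=1$ on $[1,\infty)$. Fix also a smooth even function $0\le\beta\le1$, equal to one on $[-2,2]$ and supported in $[-3,3]$. Given a smooth function $k\ge0$ and $0<\delta\le1$, put $\psi_\delta(y)=\delta\psi(y/\delta)$. Equip $\mathbb R^2$ with the metric

$$f^2dt^2+dy^2,\qquad f(t,y)=1+k(t)\psi_\delta(y).\tag{18}$$

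It is complete and has curvature $K=-k\psi_\delta''/f\le0$, so it defines a Hadamard surface. The axis $y=0$ and the lines $t=\mathrm{const}$ are geodesics.

Let $p=(0,0)$. On the support of $K$ we have $|t|\le r\le1+|t|$. Moreover, $|K|\,dA=k\psi_\delta''\,dt\,dy$, and Green's theorem gives

$$\int_E\psi_\delta''\,dt\,dy=-\int_{\partial E}\psi_\delta'\,dt\le\mathcal L(\partial E).$$

Consequently,

$$\mathcal I(p,\infty)\le\sup_t\,(1+|t|)k(t).\tag{19}$$

*Example 5.2* (Regularization is needed) Take $\delta=1$ and $k(t)=(1+t^2)^{-1/2}$. By (19) and Theorem 4.8, there is a field satisfying (H) and vanishing at $p$.

However, the radial field is not Lipschitz continuous. Along the positive axis, $h=\Delta r$ satisfies $h'+h^2=\psi''(0)k$. If $th(t)$ were bounded, the integral of the left side over $[1,t]$ would stay bounded, whereas $\int_1^\infty k=\infty$.

*Example 5.3* (Small curvature is not enough) Take $\delta=1$ and $k(t)=\sum_{j\ge2}2^{-j}\beta(t-4^j)$. The curvature tends to zero at infinity and has finite integral. By (4), the area growth is quadratic.

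The rectangle $[4^j-1,4^j+1]\times[-1,1]$ has perimeter at most $12$, while the integral of $r|K|$ over it is at least $4(4^j-1)2^{-j}$. Hence $\mathcal I(p,\infty)=\infty$, and no field satisfies (H).

Finally, we show that the square in Theorem 4.6 is necessary.

**Proposition 5.4** *For every $m\ge1$, there is a Hadamard surface $\mathbb M$ with a point $p$ such that $\mathcal I(p,\infty)\le4m$ and $\kappa(\mathbb M)\ge m^2/200$.*

*Proof* For a positive integer $j$, let $\mathbb M_j$ be given by (18) with

$$\delta=j^{-2},\qquad k(t)=\frac m2\,\beta(t)(1+\cos jt).$$

By (19), $\mathcal I(p,\infty)\le4m$. Suppose that $\kappa(\mathbb M_j)<L:=m^2/200$ for every $j$. Then each $\mathbb M_j$ carries a $1$-strongly monotone and $L$-Lipschitz field

$$F_j=\rho_jE_1+\nu_jE_2,\qquad E_1=f^{-1}\partial_t,\quad E_2=\partial_y.$$

After averaging over the reflections $t\mapsto-t$ and $y\mapsto-y$, we have $F_j(p)=\mathbf 0$ and $\nu_j(t,0)=0$. The frame $E_1,E_2$ is parallel along the axis and along the lines $t=\mathrm{const}$. Therefore

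$$|\nu_j(t,y)|\le L|y|,\qquad|\rho_j(t,y)-\rho_j(t,0)|\le L|y|.\tag{20}$$

The functions $\rho_j(\cdot,0)$ are $L$-Lipschitz and satisfy $t\le\rho_j(t,0)\le Lt$ for $t\ge0$. Along a subsequence, they converge uniformly on $[1,2]$ to a Lipschitz function $\rho\ge1$.

Fix $a>0$ and consider the curve $t\mapsto(t,y_j(t))$, $1\le t\le2$, where

$$y_j(t)=\frac aj(2+\sin jt).$$

For large $j$, it lies in the region $y\ge\delta$, where $f_y=k$. Also, $f=1+O(1/j)$ along it. We have $\nabla E_1=-f_y\,dt\otimes E_2$ and $\nabla E_2=f_y\,dt\otimes E_1$. Denoting derivatives along the curve by dots, Lemma 2.3 (a) gives

$$f(\dot\rho_j+k\nu_j)+\dot y_j(\dot\nu_j-k\rho_j)\ge0\quad\text{almost everywhere.}\tag{21}$$

Along the curve, $|\nu_j|\le3aL/j$ by (20), and $\dot\rho_j$ is bounded uniformly in $j$ by Lemma 2.3 (a). Integrate (21) over $[t_1,t_2]\subset[1,2]$, and integrate the term $\dot y_j\dot\nu_j$ by parts. This yields

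$$\rho_j(t_2,0)-\rho_j(t_1,0)\ge\int_{t_1}^{t_2}\big(k\dot y_j\rho_j+\ddot y_j\nu_j\big)\,dt-O(1/j).$$

Here $|\ddot y_j\nu_j|\le3a^2L$. The functions $k\dot y_j=\frac{am}2(1+\cos jt)\cos jt$ are uniformly bounded and converge weakly to $am/4$. Letting $j\to\infty$, we obtain

$$\rho'\ge\frac{am}4\rho-3a^2L\quad\text{almost everywhere on }[1,2].$$

This holds simultaneously for all rational $a>0$. Maximizing over $a$ gives $\rho'\ge m^2\rho^2/(192L)$. Hence

$$1\ge\frac1{\rho(1)}-\frac1{\rho(2)}\ge\frac{m^2}{192L}=\frac{200}{192},$$

a contradiction. Thus some $\mathbb M_j$ has the required properties. $\square$
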